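# Global Convergence Rate of a Conjugate-Gradient Penalty-Function Scheme

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a problem with $m$ equality constraints, Luenberger proposed minimizing the quadratic penalty function by conjugate gradients restarted every $m+1$ steps. He showed that the asymptotic rate does not deteriorate as the penalty coefficient $\mu$ grows. His estimate applies in a neighborhood that shrinks rapidly with $\mu$, so it does not bound the cost of the scheme.

This cost is determined here for the Fletcher–Reeves method with exact line searches. The first derivatives are assumed Lipschitz, and the restart points are assumed to stay in a set where the data are bounded and the constraint Jacobian has uniformly full rank. Convexity is not assumed. With $\mu$ of order $1/\epsilon$, an $\epsilon$-stationary point is reached in $O(\epsilon^{-2})$ cycles, the best order possible even without constraints. Cycles of $m$ steps or fewer can require order $\epsilon^{-3}$. The constant in the bound is exponential in $m$ for cycles of $m+1$ steps, and independent of $m$ for cycles of order $\log\mu$ steps. For twice continuously differentiable problems on a compact set whose only stationary point is a nondegenerate solution, Luenberger's rate holds, within any fixed margin, after $O(\mu^{1/3})$ cycles. If the constraints are smooth and curved in every tangent direction, no method that descends along line segments can lower this exponent.

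## 1. Introduction

Let $f:E^n\to E^1$ and $h:E^n\to E^m$, with $1\le m<n$. The penalty approach to the problem

$$\text{minimize } f(x)\quad\text{subject to } h(x)=0 \tag{1}$$

passes the function

$$P(x)=f(x)+\mu|h(x)|^2 \tag{2}$$

to an unconstrained minimization routine. Accuracy $\epsilon$ in the constraints generally requires $\mu$ of order $1/\epsilon$. The function $P$ then has a narrow curved valley, along which steepest descent is slowed by a factor of order $\mu$.

Luenberger (Ref. 1) observed that only $m$ eigenvalues of the Hessian are responsible. He proposed cycles of $m+1$ conjugate-gradient steps, for instance those of Fletcher and Reeves (Ref. 2). For a variant that uses the Hessian, he proved that the error is ultimately multiplied in each cycle by at most about

$$R=[(\beta-\alpha)/(\beta+\alpha)]^2,$$

where $\alpha,\beta$ bound the Hessian of the Lagrangian on the tangent space. This is also the rate of steepest descent along geodesics of the constraint surface (Ref. 3). For nonlinear constraints, however, the remainder in his Lemma 5.3 is small only when the error in $P$ is of order $\mu^{-9}$. This leaves open whether the scheme solves (1) as efficiently as a gradient method solves an unconstrained problem.

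Later bounds for the quadratic penalty fall short of that goal. For nonconvex problems with regular constraints, first-order inner solvers give order $\epsilon^{-3}$, up to logarithms (Ref. 4; see also Ref. 5). Solving a Gauss–Newton system at each iteration gives $\epsilon^{-5/2}$ (Ref. 6). The order $\epsilon^{-2}$ is attained by methods that use other merit functions and solve subproblems involving the Jacobian (Refs. 7–9). For nonlinear conjugate gradients, worst-case studies over general strongly convex functions show no advantage over steepest descent (Ref. 10). Purpose-built alternations of short and long steps exploit separated scales in Refs. 11–12, and Ref. 13 analyzes linear conjugate gradients with a cluster of eigenvalues near zero.

We show that the unmodified Fletcher–Reeves scheme attains the goal, under the regularity assumptions of Section 2 and with exact line searches. The main result, in Section 4, is that a cycle of $m+1$ steps that lowers $P$ by $\Delta$ must have started at a point whose projected gradient $a$ satisfies

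$$|a|^2\le K\Delta\bigl(1+\sqrt{\mu\Delta}\bigr),$$

with $K$ independent of $\mu$ and $n$. For twice continuously differentiable data on a compact set, we also find the limiting constant for large $\mu$ and small $\mu\Delta$. A cycle then gains as much as an exact return to the valley floor followed by an optimal projected gradient step.

Section 5 derives the $O(\epsilon^{-2})$ bound. It also gives a variant with finite line searches that needs only logarithmically more evaluations of $P$ and $\nabla P$. Section 6 shows that, near a nondegenerate solution, the rate $R$ takes effect at errors of order $1/\mu$, and determines how long it takes to get there. Section 7 shows that the cycle cannot be shortened.

The proof starts from the shortest-residual form of the Fletcher–Reeves method, due to Hestenes (Ref. 14; see also Ref. 15). We show that a cycle making too little progress would produce $m+1$ nearly orthogonal vectors in the $m$-dimensional normal space. Our treatment of lost orthogonality follows the idea of Paige's rounding-error analysis of the Lanczos process (Ref. 16), with nonlinearity in place of rounding.

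## 2. Properties of the Penalty Function

Gradients are columns, a prime on a vector or matrix denotes transposition, and $|\cdot|$ is the Euclidean or operator norm. Let $J(x)$ be the $m\times n$ Jacobian of $h$. Throughout, $\mu\ge1$ and the following hold.

**(A1)** $\nabla f$ and $J$ are Lipschitz continuous on $E^n$.

**(A2)** On a set $D$ independent of $\mu$, the quantities $f,\nabla f,h,J$ are bounded, and the smallest singular value of $J$ is bounded away from zero.

Unless stated otherwise, positive constants $C,c$ depend only on these bounds. In particular, they do not depend on $n$, $m$, $\mu$, or the cycle length. We write $X\lesssim Y$ for $X\le CY$, and $X\asymp Y$ if also $Y\lesssim X$.

Let $l(x,\lambda)=f(x)+\lambda'h(x)$, and let $L(x,\lambda)$ be its Hessian in $x$ when this exists. For $x\in D$, define

$$\lambda(x)=-(JJ')^{-1}J\nabla f,\qquad a(x)=\nabla f+J'\lambda(x),\qquad S(x)=\mu\Bigl|h(x)-\frac{\lambda(x)}{2\mu}\Bigr|^2 .$$

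Thus $a(x)$ is the projection of $\nabla f(x)$ on the null space of $J(x)$, and $S(x)$ measures the height of $x$ above the valley floor. Put $\Lambda=\max\{1,\sup_D|\lambda|\}$. We call $x\in D$ *$\epsilon$-stationary* if $|a(x)|\le\epsilon$ and $|h(x)|\le\epsilon$.

For every $y$ and every fixed vector $\lambda$,

$$P(y)=l(y,\lambda)+\mu\Bigl|h(y)-\frac{\lambda}{2\mu}\Bigr|^2-\frac{|\lambda|^2}{4\mu}. \tag{3}$$

In particular, $\nabla P(x)$ is the orthogonal sum of $a(x)$ and $J'(2\mu h-\lambda(x))$. Hence, on $D$,

$$\mu S\lesssim|\nabla P|^2,\qquad \mu|h|^2\le 2S+\Lambda^2/(2\mu). \tag{4}$$

## 3. Properties of the Fletcher–Reeves Recurrence

A *cycle* of length $p$ starts from a point $x_0$. With $g_k=\nabla P(x_k)$, its directions are

$$d_0=-g_0,\qquad d_{k+1}=-g_{k+1}+\frac{|g_{k+1}|^2}{|g_k|^2}\,d_k .$$

The point $x_{k+1}$ is the first point on the ray from $x_k$ along $d_k$ at which the directional derivative vanishes. We assume that it exists, as it does when level sets are bounded. The cycle ends at $x_p$, or earlier if a gradient vanishes, and the next cycle starts there. Note that $P$ never increases along the path.

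Define $r_k$ by $r_k/|r_k|^2=-d_k/|g_k|^2$. Then

$$r_0=g_0,\qquad \frac{r_{k+1}}{|r_{k+1}|^2}=\frac{r_k}{|r_k|^2}+\frac{g_{k+1}}{|g_{k+1}|^2},\qquad x_{k+1}=x_k-t_kr_k, \tag{5}$$

where $t_k>0$ and $g_{k+1}'r_k=0$. If $g_{k+1}=0$, set $r_{k+1}=0$. Introduce

$$Y_k=\frac{g_k-g_{k+1}}{t_k},\qquad \kappa_k=r_k'Y_k,\qquad q_k=\frac{r_k-g_{k+1}}{|r_k|^2},\qquad q_{-1}=0 .$$

**Lemma 3.1.** The vector $r_k$ is a convex combination of $g_0,\dots,g_k$, and $|r_k|$ is nonincreasing. Moreover, $g_k'r_k=|r_k|^2$, $\kappa_k=|r_k|^2/t_k$, and

$$q_k=q_{k-1}+\frac{Y_k}{\kappa_k},\qquad r_{k+1}=r_k-\frac{q_k}{|q_k|^2},\qquad q_k'r_k=1,\qquad q_k'r_{k+1}=0. \tag{6}$$

**Proof.** By orthogonality, $|r_{k+1}|^{-2}=|r_k|^{-2}+|g_{k+1}|^{-2}$. Hence $r_{k+1}=\theta r_k+(1-\theta)g_{k+1}$ with $\theta=|r_{k+1}|^2/|r_k|^2$, and

$$r_{k+1}'r_k=r_{k+1}'g_{k+1}=|r_{k+1}|^2 .$$

So $r_{k+1}$ is orthogonal to $q_k$ and differs from $r_k$ by a multiple of $q_k$. Since $q_k'r_k=1$, the last three relations in (6) follow, and so does the formula for $\kappa_k$. Finally, $r_k-g_k=|r_k|^2q_{k-1}$, which gives $q_k-q_{k-1}=(g_k-g_{k+1})/|r_k|^2=Y_k/\kappa_k$. ∎

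These identities hold for any objective. For a quadratic, one also has $r_i'Y_j=r_j'Y_i$, and this makes the $q_k$ mutually orthogonal. We need a stable form of that implication.

**Lemma 3.2.** Suppose that positive numbers $s_0,\dots,s_k$, $B$, and $\delta$ satisfy, for all $j\le k$,

$$\sum_{i\le j}s_i^{-2}\le Bs_j^{-2},\qquad B^{-1}\le s_j|q_j|\le B,\qquad B^{-1}\le\frac{\kappa_j}{\mu s_j^2}\le B,$$

and that $|r_i'Y_j-r_j'Y_i|\le\mu\delta s_i$ for $i<j\le k$. Then, with $B_1$ depending only on $B$,

$$|q_i'q_j|\le B_1^{\,j}\,(\delta/s_j)\,|q_i||q_j|,\qquad i<j\le k.$$

**Proof.** Here constants depend only on $B$. Note that $s_j\lesssim s_i$ for $i\le j$. Put

$$\delta_j=\delta+\max_{0\le i<\nu\le j}s_i|q_i'r_\nu| ,$$

so that $\delta_1=\delta$. For $i<\nu\le j$,

$$|r_\nu'Y_i|=\kappa_i|r_\nu'(q_i-q_{i-1})|\lesssim\mu s_i\delta_j,$$

and therefore $|r_i'Y_\nu|\lesssim\mu s_i\delta_j$ as well. Consequently, for $i\le j$,

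$$|r_i'q_j-1|=\Bigl|\sum_{i<\nu\le j}r_i'Y_\nu/\kappa_\nu\Bigr|\lesssim s_i\delta_j/s_j^2 .$$

For $i<j$, we obtain

$$|q_i'q_j|=|q_i|^2\,|(r_i-r_{i+1})'q_j|\lesssim\frac{\delta_j}{s_is_j^2}\lesssim\frac{\delta_j}{s_j}|q_i||q_j| .$$

It follows that $q_i'r_{j+1}=q_i'r_j-q_i'q_j/|q_j|^2=O(\delta_j/s_i)$ for $i<j$, while $q_j'r_{j+1}=0$. Thus $\delta_{j+1}\lesssim\delta_j$, and induction completes the proof. ∎

## 4. Decrease over One Cycle

Fix a cycle starting at $x_0\in D$. Let $\Delta_k=P(x_k)-P(x_{k+1})$, and let $\Delta=\sum_k\Delta_k$. We assume $\Delta>0$, since otherwise $g_0=0$ and the theorems below are trivial.

Write $a,\lambda,S,J_0$ for values at $x_0$. Let $\Pi$ be the orthogonal projector on the null space of $J_0$, and set

$$A=2\mu J_0'J_0,\qquad a_k=\Pi r_k,\qquad \rho_k=r_k-a_k .$$

Then $\rho_k'A\rho_k\asymp\mu|\rho_k|^2$. The natural scales of the cycle are

$$W=\sqrt{\mu\Delta},\qquad \gamma=1+W,\qquad e=\gamma W/\mu,\qquad s_k=|\rho_k|+e .$$

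We repeatedly use $We=\gamma\Delta$, $\mu e=\gamma W$, and $\Delta\le e$.

**Lemma 4.1.** We have $|r_k|\le|g_0|\lesssim W$ and $S\lesssim\Delta$.

**Proof.** Choose $C_1$ so that $C_1\mu$ bounds both $|g_0|$ and the Lipschitz constant of $\nabla P$ on the unit ball about $x_0$. For $0\le t\le1/(C_1\mu)$, the derivative of $P(x_0-tg_0)$ is at most $-|g_0|^2(1-C_1\mu t)$. Hence $\Delta_0\ge|g_0|^2/(2C_1\mu)$. Now use (4). ∎

**Lemma 4.2.** Suppose that, for some $b\ge1$,

$$\gamma\Delta\le b|a|^2,\qquad |a|\le2|r_k|,\qquad |x_k-x_0|\le4\Delta/|r_k| . \tag{7}$$

Put $T=\min\{t_k,4\Delta/|r_k|^2\}$. For $0\le t\le T$, write

$$x=x_k-tr_k,\qquad \varphi(t)=P(x),\qquad Y=-\frac{d}{dt}\nabla P(x).$$

The following estimates hold on $[0,T]$, with constants that may also depend on $b$. Statements about $Y$ and $\varphi''$ hold almost everywhere, and the supremum is the essential one.

$$|2\mu h(x)-\lambda|\lesssim W,\qquad |\Pi\nabla P(x)-a|\lesssim\gamma\Delta/|a|, \tag{8}$$

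$$\sup\varphi''\ge|r_k|^4/(8\Delta),\qquad |r_k|^2\lesssim Ws_k, \tag{9}$$

$$|Y-A\rho_k|\lesssim\mu e,\qquad |r_k||\Pi Y|\lesssim\mu es_k,\qquad |\varphi''-\rho_k'A\rho_k|\lesssim\mu es_k . \tag{10}$$

If, in addition, $\kappa\le\varphi''\le3\kappa/2$ on $[0,T]$ for some $\kappa>0$, then

$$t_k|r_k|^2\le3\Delta_k. \tag{11}$$

**Proof.** Let $y=x-x_0$. Then $|y|\le8\Delta/|r_k|$, so

$$|a||y|\lesssim\Delta,\qquad |y|^2\lesssim\Delta\lesssim|a|^2\lesssim1 .$$

The gradient of $l(\cdot,\lambda)$ is Lipschitz and equals $a$ at $x_0$. Since $P(x)\le P(x_0)$, identity (3) gives

$$\mu|h(x)-\lambda/(2\mu)|^2\le S+|a||y|+C|y|^2\lesssim\Delta .$$

This is the first part of (8), and it implies $\mu|h(x)|\lesssim\gamma$. As $\Pi J_0'=0$,

$$\Pi\nabla P(x)-a=\Pi[\nabla f(x)-\nabla f(x_0)]+2\mu\Pi[J(x)-J_0]'h(x)=O(\gamma|y|),$$

which gives the second part.

Next, $J=J(x)$ is bounded, and

$$Y=2\mu J'Jr_k+O(\gamma|r_k|),\qquad |J-J_0|\lesssim\Delta/|r_k|,\qquad |Jr_k|\lesssim s_k . \tag{12}$$

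Recall that $\varphi'(0)=-|r_k|^2$. If the first part of (9) failed, we would have $\varphi'<-|r_k|^2/2$ on $[0,T]$. Then $T<t_k$, and the step would lower $P$ by more than $2\Delta$, which is impossible. Since $\varphi''=r_k'Y$, we conclude that

$$|r_k|^4\lesssim\Delta(\mu s_k^2+\gamma|r_k|^2)=W^2s_k^2+We|r_k|^2 .$$

This proves the second part of (9).

From (12),

$$|Y-A\rho_k|\lesssim\mu\Delta+\gamma|r_k|,\qquad |r_k||\Pi Y|\lesssim\mu\Delta s_k+\gamma|r_k|^2 .$$

Lemma 4.1 and (9) turn these into the first two parts of (10). The third follows from $\varphi''=\rho_k'Y+a_k'\Pi Y$.

Finally, under the additional hypothesis, let $v=-\varphi'(T)\ge0$. Then $|r_k|^2\le v+3\kappa T/2$, and

$$\Delta_k\ge\varphi(0)-\varphi(T)\ge vT+\kappa T^2/2\ge T|r_k|^2/3 .$$

Thus $T<4\Delta/|r_k|^2$. Hence $T=t_k$, and (11) holds. ∎

Call step $k$ *regular* if (7) and (11) hold. For such a step, $T=t_k$, and $Y_k$ and $\kappa_k$ are the mean values of $Y$ and $\varphi''$. They therefore satisfy (10). If all steps before $k$ are regular, then

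$$|x_k-x_0|\le\sum_{i<k}3\Delta_i/|r_i|\le3\Delta/|r_k|,$$

so the last condition in (7) is automatic.

**Theorem 4.1.** Under (A1)–(A2), there is a constant $C_0\ge1$ such that every cycle starting in $D$ satisfies

$$|a|^2\le K\Delta\bigl(1+\sqrt{\mu\Delta}\bigr) \tag{13}$$

in each of the following cases:

(i) $p\ge C_0\log(2\mu)$ and $K=C_0$;

(ii) $p\ge m+1$ and $K=C_0^{\,m+1}$.

**Proof.** Suppose that $|a|^2>K\gamma\Delta$, with $K$ large. We use Lemma 4.2 with $b=1$. None of the constants below depends on $K$.

*Step 1: all steps are regular.* Suppose that the steps before $k$ are regular. By (8), $\Pi g_i=a+O(|a|/K)$ for $i\le k$. In particular, these gradients do not vanish. By Lemma 3.1, $a_k=a+O(|a|/K)$, so (7) holds. By (9), $s_k\gtrsim|a|^2/W\ge Ke$. Thus

$$|\rho_k|\gtrsim Ke,\qquad s_k\le2|\rho_k| . \tag{14}$$

Now (10) gives $\varphi''=(1+O(1/K))\rho_k'A\rho_k$. Hence step $k$ is regular, with

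$$\kappa_k\asymp\mu s_k^2,\qquad |Y_k|\lesssim\mu s_k .$$

*Step 2: the normal components decrease geometrically.* Since $\Pi q_k=(a_k-\Pi g_{k+1})/|r_k|^2$, we have $|q_k'a_k|\lesssim1/K$. So $q_k'\rho_k\ge3/4$, and (6) yields

$$|q_k|\ge\frac{3}{4|\rho_k|},\qquad |\rho_{k+1}|^2\le|\rho_k|^2-\frac1{2|q_k|^2}. \tag{15}$$

For any two steps $i,j$, we have $|a_i|\lesssim|r_j|$. By (10),

$$r_i'Y_j=\rho_i'A\rho_j+O(\mu e(s_i+s_j)).$$

As $s_k$ is nonincreasing by (15),

$$|r_i'Y_j-r_j'Y_i|\lesssim\mu es_i,\qquad i<j. \tag{16}$$

Let $\xi_k=\kappa_kq_k'q_{k-1}$, so that $\xi_0=0$. Substituting $Y_k=\kappa_k(q_k-q_{k-1})$ and using (6), we find

$$r_{k+1}'Y_k=\frac{\xi_k}{|q_k|^2},\qquad r_k'Y_{k+1}=\frac{\xi_{k+1}}{|q_k|^2},\qquad |q_k|^2+|q_{k-1}|^2=\frac{|Y_k|^2}{\kappa_k^2}+\frac{2\xi_k}{\kappa_k}.$$

Suppose that $|\xi_i|\le\mu$ for $i\le k$. The third identity and (15) give, for $i\le k$,

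$$s_i|q_i|\asymp1,\qquad |\rho_{i+1}|\le\theta|\rho_i|, \tag{17}$$

with a constant $\theta<1$. If $k+1<p$, the first two identities, together with (16), (17), and (14), give

$$|\xi_{k+1}|\lesssim\mu e\sum_{i\le k}s_i^{-1}\lesssim\mu e/s_k\lesssim\mu/K .$$

For large $K$, this is at most $\mu$. By induction, (17) holds for every step.

*Step 3: the contradiction.* From (14) and (17),

$$Ke\lesssim|\rho_{p-1}|\lesssim\theta^{p-1}W\le\theta^{p-1}\mu e .$$

This is impossible in case (i) if $C_0$ is large.

In case (ii), Lemma 3.2 applies to steps $0,\dots,m$, with $B\lesssim1$ and $\delta\lesssim e$. The cosines between $q_0,\dots,q_m$ are therefore at most $C^{m+1}/K$ in absolute value. Also, by (10),

$$|\Pi q_k|\le\sum_{i\le k}|\Pi Y_i|/\kappa_i\lesssim e/s_k^2\lesssim|q_k|/K .$$

For large $C_0$, the Gram matrix of the $m+1$ vectors $(I-\Pi)q_k/|q_k|$ is thus strictly diagonally dominant. But these vectors lie in a space of dimension $m$. ∎

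With continuous second derivatives, the constant can be identified when $\mu\Delta$ is small.

**Theorem 4.2.** Suppose also that $D$ is compact and that $f,h$ are twice continuously differentiable. For each $\eta\in(0,1)$, there is an $\omega>0$, depending on $\eta$ and the problem, with the following property. If $x_0\in D$, $p\ge m+1$, $\mu\ge1/\omega$, and $\mu\Delta\le\omega$, then

$$\Delta\ge(1-\eta)\left[S+\frac{|a|^4}{2\max\{a'La,\ \eta|a|^2\}}\right], \tag{18}$$

where $L=L(x_0,\lambda)$. The fraction is zero if $a=0$.

**Proof.** Otherwise there is a sequence of cycles violating (18), with $\mu\to\infty$ and $W\to0$. We pass to subsequences freely, and constants may depend on the problem. Along the sequence,

$$\mu e\asymp W,\qquad \mu e^2\asymp\Delta,\qquad \Delta=o(e).$$

By Lemma 4.1 and Theorem 4.1, $S+|a|^2=O(\Delta)$.

*Step 1: the height $S$ is removed.* We may assume that $x_0$ converges, that $J_0\to\bar J$, and that $(\mu h(x_0)-\lambda/2)/W\to\bar u$. Then $S/\Delta\to|\bar u|^2$. The rescaled function

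$$y\mapsto[P(x_0+Wy/\mu)-P(x_0)]/\Delta$$

has gradient $\nabla P/W$ and Hessian $\nabla^2P/\mu$. Since $a/W\to0$ and $h(x_0)\to0$, it converges with two derivatives, uniformly on bounded sets, to

$$|\bar u+\bar Jy|^2-|\bar u|^2 .$$

Conjugate gradients reach the minimum $-|\bar u|^2$ of this quadratic in some number $j\le m$ of steps. Each of those steps has a nonzero gradient and positive curvature along its direction, so it is the limit of the corresponding rescaled step for $P$. Hence

$$\sum_{i<j}\Delta_i=S+o(\Delta),\qquad \kappa_i\asymp\mu^2\Delta\quad(i<j). \tag{19}$$

If $|a|^2=o(\Delta)$, this already contradicts the failure of (18). We may therefore assume $|a|^2\asymp\Delta$. The first condition in (7) then holds with a fixed $b$, and $e=o(|a|)$.

*Step 2: refined estimates.* Consider a step satisfying (7), and put $H=A+L$. On $[0,T]$, we have $x-x_0\to0$ and, by (8), $2\mu h(x)-\lambda\to0$. Thus

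$$Y=2\mu J'Jr_k+Lr_k+o(|r_k|).$$

Repeating the derivation of (10), we get, uniformly in $t$,

$$|Y-Hr_k|=o(\mu e),\qquad |r_k||\Pi(Y-Hr_k)|=o(\mu es_k). \tag{20}$$

In particular, $\varphi''=r_k'Hr_k+o(\mu s_k^2)$.

We also have $\sup\varphi''\asymp\mu s_k^2$. The upper bound follows from (10), and so does the lower bound when $|\rho_k|$ exceeds a large multiple of $e$. Otherwise, (9) gives

$$\sup\varphi''\gtrsim|a|^4/\Delta\asymp\mu e^2\asymp\mu s_k^2 .$$

So $\varphi''$ is positive and asymptotically constant. The step is regular, and

$$\kappa_k\asymp\mu s_k^2,\qquad \Delta_k=(1+o(1))\,\frac{|r_k|^4}{2\kappa_k}. \tag{21}$$

Furthermore, by (10), $|Y_k|\lesssim\mu s_k$, and $|\Pi Y_k|$ is both $O(\mu e)$ and $o(\mu s_k)$.

*Step 3: $s_k|q_k|\to0$ for some $k\le m$.* Suppose that, for every $i<k$, step $i$ is regular and

$$s_i|q_i|\asymp1,\qquad s_{i+1}\lesssim s_i,\qquad a_{i+1}=a+o(|a|). \tag{22}$$

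This is vacuous for $k=0$, where $a_0=a$. Then (7) holds at step $k$, and Step 2 applies. From $q_k=\sum_{i\le k}Y_i/\kappa_i$, we see that $|q_k|\lesssim1/s_k$, and that $|\Pi q_k|$ is both $O(e/s_k^2)$ and $o(1/s_k)$.

Along a subsequence, either $s_k|q_k|\to0$ or $s_k|q_k|\asymp1$. In the second case, (6) gives $|r_{k+1}-r_k|\lesssim s_k$ and $|a_{k+1}-a_k|\lesssim e$. So (22) holds for $i=k$, and in particular $r_{k+1}\ne0$.

Suppose that the second case occurs for all $k\le m$. By (20) and the symmetry of $H$, Lemma 3.2 applies with $\delta=o(e)$. The unit vectors $q_k/|q_k|$, $k\le m$, are then asymptotically orthogonal, and their projections by $\Pi$ tend to zero. This is impossible, since $I-\Pi$ has rank $m$.

*Step 4: the tangential decrease.* Let $k\le m$ be the first index with $s_k|q_k|\to0$. Then

$$\sum_{i\le k}a_k'Y_i/\kappa_i=a_k'q_k=1-\rho_k'q_k\to1 .$$

Since $a_k'A=0$, (20) and (22) give

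$$a_k'Y_i=a_k'Lr_i+o(\mu es_i)=a'La+o(\Delta)+O(\sqrt\Delta\,s_i)+o(\mu es_i)=a'La+o(\kappa_i).$$

Therefore $a'La\sum_{i\le k}\kappa_i^{-1}\to1$, and in particular $a'La>0$. By (21), $\Delta_i\ge(1-o(1))|a|^4/(2\kappa_i)$ for $i\le k$. By (19), $|a|^4/\kappa_i=o(\Delta)$ for $i<j$. Hence

$$\Delta\ge\sum_{i<j}\Delta_i+\sum_{j\le i\le k}\Delta_i\ge S+(1-o(1))\frac{|a|^4}{2a'La}-o(\Delta),$$

contradicting the failure of (18). ∎

## 5. Complexity for Nonconvex Problems

Let $z_0,z_1,\dots$ be the successive restart points. **In Sections 5–6, we assume that they lie in $D$.** This holds whenever $D$ contains the initial level set of $P$. For example, if $f$ is bounded below and $P(z_0)\le F$ with $F$ independent of $\mu$, the restart points lie in $\{f\le F,\ |h|\le\delta\}$ for any fixed $\delta>0$ and all large $\mu$.

Put $V=\sup_Df-\inf_Df$. By (4) and Lemma 4.1, the quantity

$$P(z_i)-\sup_Df-\Lambda^2/(2\mu)$$

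is at most a constant times the next decrease. It is $O(\mu)$ initially, and it shrinks geometrically while positive. Thus

$$P(z_i)\le\inf_Df+V+C/\mu\qquad\text{for } i\ge C\log(2\mu). \tag{23}$$

**Theorem 5.1.** Let $0<\epsilon\le1$ and $\mu\ge\Lambda/\epsilon$. Let $N$ be the first index for which $z_N$ is $\epsilon$-stationary.

(i) With $p$ and $K$ as in either case of Theorem 4.1,

$$N\le CK\bigl(\epsilon^{-2}+\mu^{1/3}\epsilon^{-4/3}\bigr).$$

In particular, $N\lesssim K\epsilon^{-2}$ for $\Lambda/\epsilon\le\mu\le\Lambda/\epsilon^2$.

(ii) Suppose that $D$ is compact, $f,h$ are twice continuously differentiable, and $p\ge m+1$. Let $\bar\beta>0$ satisfy $L(x,\lambda(x))\le\bar\beta I$ on the null space of $J(x)$ for all $x\in D$. If $\epsilon\to0$ and $\mu\epsilon^2\to0$, then

$$N\le(2\bar\beta V+o(1))\,\epsilon^{-2}.$$

**Proof.** If $|h(z_i)|>\epsilon$, then $S(z_i)\ge\mu\epsilon^2/4$, and the cycle lowers $P$ by at least $c\epsilon$. If $|a(z_i)|>\epsilon$, then (13) gives

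$$\Delta\ge\min\bigl\{\epsilon^2/(2K),\ (\epsilon^2/(2K))^{2/3}\mu^{-1/3}\bigr\}.$$

Since $P\ge\inf_Df$ on $D$, part (i) follows from (23).

For (ii), fix a small $\eta<\bar\beta$. By Theorem 4.2, a cycle with $|a(z_i)|>\epsilon$ has either $\Delta>\omega/\mu$ or $\Delta\ge(1-\eta)\epsilon^2/(2\bar\beta)$. Eventually both $\omega/\mu$ and $c\epsilon$ exceed the latter bound. Apply (23) and let $\eta\to0$. ∎

The leading term in (ii) is the standard bound for unconstrained steepest descent. It contains neither $m$ nor the condition number of $J$.

The exponent 2 in (i) is optimal among dimension-independent bounds. By Ref. 17, for small $\epsilon$ there is an $f$ with 1-Lipschitz gradient and $f(0)-\inf f\le1$ that has the following property. Any sequence starting at $0$, with each point in the span of the gradients at earlier points, has $|\nabla f|>\epsilon$ at its first $c\epsilon^{-2}$ points. Adding $m$ variables constrained to be zero gives a problem of our class, and the bound applies however the steplengths are chosen.

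Theorem 5.1 counts exact line searches. To count evaluations, consider the following *finite scheme*, in which $\Delta>0$ is a prescribed target.

1. At step $k$, evaluate $P$ at $x_k-Tr_k$, where $T=4\Delta/|r_k|^2$.
2. Bisect $[0,T]$ according to the sign of $\varphi'$, a total of $\lceil C\log(2\mu)\rceil$ times. Let $t_k$ be the midpoint of the last interval, and evaluate $P$ at $x_{k+1}$.
3. In (5), take for $g_{k+1}$ the component of $\nabla P(x_{k+1})$ orthogonal to $r_k$.

As soon as a value below $P(x_0)-\Delta$ is found, restart from that point. If a cycle ends without finding one, stop and return its starting point.

**Theorem 5.2.** Let $0<\epsilon\le1$, $\Lambda/\epsilon\le\mu\le\Lambda/\epsilon^2$, and $\mu|h(z_0)|^2\le1$. Take $p,K$ as in Theorem 4.1, with $C_0$ and the bisection constant sufficiently large, and take $\Delta=c\epsilon^2/K$ with $c$ sufficiently small. The finite scheme returns an $\epsilon$-stationary point after $O(pK\epsilon^{-2}\log(2\mu))$ evaluations of $P$ and $\nabla P$. In particular, $O(\epsilon^{-2}\log^2(2/\epsilon))$ evaluations suffice, with a constant independent of $m$ and $n$.

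**Proof.** There are at most $(V+1)/\Delta+1$ cycles. It suffices to prove $S\lesssim\Delta$ and (13) for the last one, with $W,\gamma,e$ defined from the prescribed $\Delta$.

If $|g_0|^2\ge8C_1\mu\Delta$, the calculation in Lemma 4.1 shows that the first trial point causes a restart. So the conclusions of that lemma hold.

Suppose that $|a|^2>K\gamma\Delta$, and put $\tau=W/\mu^2$. Since $|a|\lesssim W$, we have $\tau\lesssim\gamma\Delta/|a|\le|a|/K$. We repeat Step 1 of Theorem 4.1, adding $|g_k-\nabla P(x_k)|\le\tau$ and $P(x_k)\le P(x_0)$ to the induction hypothesis. As before, (7) holds and $\mu|h(x_k)|\lesssim\gamma$. Also, $\varphi'(0)=-(1+O(1/K))|r_k|^2$.

On all of $[0,T]$, we have $Jr_k=J_0\rho_k+O(\Delta)$. Hence $\mu|h|\lesssim\gamma+\mu Ts_k$ there, and

$$\varphi''=\rho_k'A\rho_k+O(\mu\Delta s_k+\gamma|r_k|^2).$$

The trial point did not cause a restart, so $\sup\varphi''\gtrsim|r_k|^4/\Delta$. As in Lemma 4.2, this yields $|r_k|^2\lesssim Ws_k$. Therefore (14) holds, and $\varphi''=(1+O(1/K))\rho_k'A\rho_k$ on $[0,T]$.

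It follows that $\varphi'(T)>0$, since otherwise the trial point would lower $P$ by more than $\Delta$. After $\nu$ bisections, $|\varphi'(t_k)|\lesssim\mu\Delta2^{-\nu}$. As $|r_k|\ge\sqrt\Delta/2$, this is at most $\tau|r_k|$ for the prescribed $\nu$. Thus $|g_{k+1}-\nabla P(x_{k+1})|\le\tau$. The near constancy of $\varphi''$ now gives (11), $t_k\gtrsim1/\mu$, and $\varphi\le\varphi(0)$ on $[0,t_k]$. The absence of a restart gives $\sum_{i\le k}\Delta_i\le\Delta$.

The derivations of (8) and (10) therefore apply on $[0,t_k]$. The vector $Y_k$ differs from the mean of $Y$ by $O(\mu\tau)$. This preserves (10), because $\mu\tau\le\mu e$ and $|r_k|\mu\tau\lesssim\Delta\le\mu es_k$. Lemma 3.1 holds exactly, since $g_{k+1}'r_k=0$. Steps 2–3 of Theorem 4.1 use only these facts, and they give the same contradiction. ∎

## 6. Convergence to a Nondegenerate Solution

In this section, constants may depend on the problem, and we add the following assumption.

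**(A3)** The set $D$ is compact, and $f,h$ are twice continuously differentiable. A solution $x^*$ of (1) is interior to $D$ and is the only point of $D$ at which $a=0$ and $h=0$. With $\lambda^*=\lambda(x^*)$ and $L^*=L(x^*,\lambda^*)$, we have $\alpha I\le L^*\le\beta I$ on the null space $M$ of $J(x^*)$, where $\alpha>0$.

Let $\mathcal E(x)=P(x)-\min_DP$. Let $L_M^{-1}$ be the inverse of the restriction of the form $L^*$ to $M$, extended by zero on $M^\perp$. By block elimination, the matrix

$$G_\nu=L^*+2\nu J(x^*)'J(x^*)$$

is positive-definite for large $\nu$, and $G_\nu^{-1}\to L_M^{-1}$ as $\nu\to\infty$.

**Lemma 6.1.** For large $\mu$, $\mathcal E\lesssim|a|^2+S$ on $D$. If $\mu\to\infty$ and $|a(x)|^2+S(x)\to0$, then $x\to x^*$ and

$$\mathcal E\le(1+o(1))\bigl[S+\tfrac12a'L_M^{-1}a\bigr].$$

**Proof.** Outside any fixed ball about $x^*$, compactness and (4) bound $|a|^2+S$ away from zero for large $\mu$, while $\mathcal E\le C+2S$. So only points near $x^*$ need attention. The minimizers $x_\mu$ of $P$ over $D$ tend to $x^*$, because their limit points are regular solutions of (1).

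Fix a large $\nu$ and $\eta\in(0,1)$. Given $x$, put $\lambda=\lambda(x)$ and

$$\Psi(y)=l(y,\lambda)+\nu|h(y)-\lambda/(2\mu)|^2-|\lambda|^2/(4\mu).$$

For $\mu\ge\nu$, (3) gives $P\ge\Psi$ and $P(x)\le\Psi(x)+S$. If $x$ lies in a small ball about $x^*$ and $\mu$ is large, the ball contains $x_\mu$, and $\nabla^2\Psi\ge(1-\eta)G_\nu$ on it. Hence

$$\mathcal E(x)\le S+\Psi(x)-\Psi(x_\mu)\le S+\frac{\nabla\Psi(x)'G_\nu^{-1}\nabla\Psi(x)}{2(1-\eta)} .$$

Since $\nabla\Psi(x)=a+O(\nu\sqrt{S/\mu})$, the first assertion follows. As $x\to x^*$, the distance from $a$ to $M$ is $o(|a|)$, so $a'L_M^{-1}a\asymp|a|^2$. The second assertion follows because $\nu$ may be arbitrarily large and $\eta$ arbitrarily small. ∎

**Theorem 6.1.** Assume (A1)–(A3), with restart points in $D$. Let $p\ge m+1$ and $0<\eta<1-R$. There are positive $c_\eta,C_\eta$ such that, for all large $\mu$,

$$\mathcal E(z_{i+1})\le(R+\eta)\,\mathcal E(z_i)\qquad\text{whenever}\qquad \mathcal E(z_i)\le c_\eta/\mu .$$

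The latter condition holds after at most

$$C_\eta\min\bigl\{\mu^{1/3},\ 1+(\mu\mathcal E(z_0))^{1/3}\bigr\}$$

cycles.

**Proof.** Consider cycles with $\mu\to\infty$ and $\mu\mathcal E(z_i)\to0$. Since $\Delta\le\mathcal E(z_i)$, Lemma 4.1 and Theorem 4.1 give $|a|^2+S\to0$, so $z_i\to x^*$. The Kantorovich inequality states that

$$|v|^4\ge(1-R)(v'L^*v)(v'L_M^{-1}v),\qquad v\in M.$$

Apply it to the projection of $a$ on $M$. With Theorem 4.2 and Lemma 6.1, we obtain

$$\Delta\ge(1-o(1))\bigl[S+\tfrac12(1-R)\,a'L_M^{-1}a\bigr]\ge(1-R-o(1))\,\mathcal E(z_i).$$

This proves the first assertion.

Now put $X=\mu\mathcal E(z_i)$. Lemmas 4.1 and 6.1 and Theorem 4.1 give $X\lesssim\mu\Delta+(\mu\Delta)^{3/2}$. While $X\ge c_\eta$, the decrement $\mu\Delta$ is therefore at least a fixed multiple of $X^{2/3}$. So $X^{1/3}$ falls by a fixed amount in each cycle. This gives the second bound in the minimum. The first follows on applying the same argument after (23) has made $\mathcal E=O(1)$. ∎

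Thus the error is reduced to $\zeta\in(0,1)$ in at most

$$C_\eta\mu^{1/3}+\frac{\log(1/\zeta)}{\log[1/(R+\eta)]}$$

cycles. The first term reflects the geometry of the valley, as the next theorem shows.

**Theorem 6.2.** Assume (A1)–(A3). Suppose that the second derivative of $h$ is Lipschitz near $x^*$, and that $\nabla^2h(x^*)[v,v]\ne0$ for every nonzero $v\in M$. There are $d_0,c>0$ with the following property. Let $z$ be feasible, with $0<d=|z-x^*|\le d_0$. Every polygonal path from $z$ to within $d/2$ of $x^*$, along which $P$ never increases, has at least $c(\mu d^2)^{1/3}$ segments.

**Proof.** We may assume that $\mu d^2$, and hence $\mu$, is large. Put $u=h-\lambda^*/(2\mu)$. By (3) and the positivity of $G_\nu$, on a fixed ball about $x^*$,

$$P(x)-f(x^*)\ge c|x-x^*|^2+\tfrac12\mu|u(x)|^2-C/\mu . \tag{24}$$

Also, $P(z)-f(x^*)=l(z,\lambda^*)-l(x^*,\lambda^*)\lesssim d^2$. For small $d_0$, the path therefore stays in the ball and satisfies

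$$|x-x^*|\lesssim d,\qquad |u|\lesssim U:=d/\sqrt\mu .$$

Its total decrease is $O(d^2)$.

Consider a segment with unit direction $v$, decrease $\delta$, and length $s\ge s_*:=(d/\mu)^{1/3}$. Both $s\lesssim d$ and $U/s\le d^{2/3}$ are small with $d_0$. Along the segment,

$$u=u_0+tu_1+t^2u_2+O(s^3),\qquad 0\le t\le s,$$

where $u_1=Jv$ and $u_2=\frac12\nabla^2h[v,v]$ are evaluated at its initial point. The bound on $u$ gives $|u_1|\lesssim U/s+s$. So $v$ is close to $M$, and $|u_2|\ge c$.

Up to an error $O(Us^3+s^6)$, the function $|u|^2$ is then a quartic in $t$ with leading coefficient at least $c^2$. By equivalence of norms on quartics modulo constants, its oscillation on $[0,s]$ is at least a fixed multiple of $s^4$. The oscillation of $l(\cdot,\lambda^*)$ is $O(ds)$, and that of $P$ is $\delta$. By (3), $\mu s^4\lesssim\delta+ds$.

Thus every segment has length $O(s_*+(\delta/\mu)^{1/4})$. Summing over $N$ segments and using Hölder's inequality,

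$$d\lesssim N(d/\mu)^{1/3}+N^{3/4}(d^2/\mu)^{1/4}.$$

Whichever term dominates, $N\gtrsim(\mu d^2)^{1/3}$. ∎

For such a starting point, Lemma 6.1 gives $\mathcal E(z)\lesssim d^2+1/\mu$. By (24), a point of the path with $\mathcal E\le c_\eta/\mu$ lies within $O(\mu^{-1/2})$ of $x^*$. So, for $p=m+1$ and large $\mu d^2$, the bounds of Theorems 6.1 and 6.2 agree in order.

The lower bound permits arbitrary search directions, including Newton directions. It does not cover methods that let $P$ rise along a step.

## 7. Examples

**Example 7.1.** Rosenbrock's function is the penalty function for $f=(1-x^1)^2$ and $h=x^2-(x^1)^2$, where $x^1,x^2$ are the coordinates. For a fixed feasible starting point near, but distinct from, $(1,1)$, all the assumptions of Section 6 hold with $D=\{f\le F,\ |h|\le F\}$ and $F$ large. Since $M$ is one-dimensional, we may take $R=0$.

The Fletcher–Reeves method restarted every two steps therefore needs order $\mu^{1/3}$ cycles to reach the region $\mathcal E\le c_\eta/\mu$. Each later cycle multiplies the error by at most $\eta$.

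**Example 7.2.** Ref. 1 reports numerically that cycles of length $p\le m$ remain sensitive to $\mu$. We show that, for fixed $m$, they can require order $\mu\epsilon^{-2}$ cycles. Constants here depend on $m$.

Let $x=(t,v)\in E^1\times E^m$. Take $h^i=\sigma_iv^i$ with distinct $\sigma_i\in[1,2]$. Take $f=\psi(\epsilon t)$, where $\psi$ is smooth, has compact support, and equals $2s$ for $|s|\le1$. Assumptions (A1)–(A2) hold on $D=\{|h|\le C\}$, uniformly for $\epsilon\le1$. Start at $t=0$, $v^i=\epsilon/(2\mu\sigma_i^2)$. The set $D$ contains the initial level set if $C$ is large.

On the strip $|t|\le1/\epsilon$, we have $|a|=2\epsilon$, and $P$ equals the quadratic $Q=2\epsilon t+\mu|h|^2$. Consider the scheme applied to $Q$, whose Hessian is $A$. The initial gradient is $g=\epsilon(2,1,\dots,1)$. Since $p\le m$ and the $\sigma_i$ are distinct, the Krylov space

$$\mathcal K(g)=\operatorname{span}\{g,Ag,\dots,A^{p-1}g\}$$

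contains no nonzero null vector of $A$. The first cycle is thus well defined. By scaling, it lowers $Q$ by $c_1\epsilon^2/\mu$, with $c_1$ independent of $\epsilon$ and $\mu$.

No later cycle does better, by a variant of Forsythe's monotonicity argument (Ref. 18). Let a cycle have displacement $y$ and change the gradient from $g$ to $g_+$. Its decrease is $\frac12y'Ay$, and $g_+\perp\mathcal K(g)$. By symmetry of $A$, $g\perp\mathcal K(g_+)$. Hence $g_+'w=y'Aw$ for $w\in\mathcal K(g_+)$, and a displacement $w$ in the next cycle lowers $Q$ by

$$-y'Aw-\tfrac12w'Aw\le\tfrac12y'Ay .$$

The first step of each cycle lowers $Q$ by at least $c\mu|h|^2$. By conjugacy, every partial displacement $w$ within a cycle has $w'Aw\le2c_1\epsilon^2/\mu$. Thus $\mu|h|^2\lesssim\epsilon^2/\mu$ along the entire path, and during the first $N$ cycles,

$$|\epsilon t|\lesssim(N+1)\epsilon^2/\mu .$$

The path remains in the strip, where no point is $\epsilon$-stationary, for at least $c\mu\epsilon^{-2}-1$ cycles.

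For fixed $m$ and $\mu$ of order $1/\epsilon$, the scheme can therefore require order $\epsilon^{-3}$ cycles when $p\le m$, whereas $O(\epsilon^{-2})$ cycles suffice when $p\ge m+1$.
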